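# With Independent Scores and a Large Pool, the Whittle Index for Reviewer Assignment Is Θ(1−ρ)-Competitive at Load ρ

Claude

*Autonomous unpublished manuscript*

## Abstract

A journal gives each arriving paper $K$ of its $R$ reviewers, who are then unavailable until their reviews are done. Gurushankar derived a closed-form Whittle index for this problem and showed that its competitive ratio, like that of Greedy, is zero. The instance that defeats the index has perfectly correlated scores. We ask what the index guarantees when reviewers' scores are independent, with known distributions. The answer is set by the load $\rho$, the fraction of the pool that the arrivals keep busy.

As $R/K$ grows, the competitive ratio of the index against the optimal online policy is $\Theta(1-\rho)$, while that of Greedy is zero at every load. The guarantee covers all bounded score and review-time distributions and needs no global attractor assumption. Against a stronger online benchmark that may leave review slots empty, the large-pool ratio for $\rho\ge 1/2$ is exactly $1-\rho$, and no policy that fills every slot has a better one. If the index may also leave slots empty, it earns a $1-1/e$ fraction of that benchmark at every load and pool size.

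## 1 Introduction

A journal has to find reviewers for every paper, including the papers that suit nobody. Such a paper earns little, and it occupies reviewers who could have served a later one. An assignment policy must therefore decide who takes the bad matches as well as the good ones.

Gurushankar (2026a) models this decision as a restless bandit and derives its Whittle index. That paper analyzes two cases. When scores are independent across reviewers, the index is optimal in a fluid limit, provided the fluid dynamics have a global attractor. This limit replicates every reviewer and lets the number of assignments per step grow. When scores have rank one, both the index and Greedy can earn an arbitrarily small fraction of the optimum. Worst-case analysis thus appears unable to tell the two policies apart.

These results leave a question open. What does the index guarantee under independent scores in the system it was designed for, where reviewers are distinct and papers arrive one at a time? Independence might be expected to give a constant ratio. We show that it does not, and that the missing parameter is the load.

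The reason lies in negative indices. When the policy assigns a reviewer with a very negative index, the other free reviewers had indices at least as negative. Each of them therefore has a large expected gain from a fresh paper. Under independence the policy collects those gains, and they pay for the bad assignment. At load $\rho$ there are $(1-\rho)/\rho$ free reviewers to pay for each busy one.

We prove the following, all for independent scores.

- **A guarantee at every load.** The unmodified Whittle policy earns a fraction $c(\rho)-o(1)$ of the optimum, where $c(\rho)=1-\rho$ for $\rho\ge1/2$ and $c(\rho)>0.49$ for $\rho\le1/2$. The optimum may even be allowed to leave slots empty. The error vanishes uniformly as $R/K\to\infty$.
- **Optimality at high load.** Against that stronger benchmark, no policy that fills every slot can guarantee more than $1-\rho$. The index matches this bound for all $\rho\ge1/2$.
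- **A constant when slots may be left empty.** If the index declines every reviewer whose index is not positive, it earns $1-1/e$ of the stronger benchmark on every instance.
- **The order of the competitive ratio.** Against the optimal policy that also fills every slot, the large-pool ratio of the index lies between $c(\rho)$ and $e(1-\rho)/\rho$. The ratio of Greedy is zero.

## 2 Related Work

**Online reviewer assignment.** The model and the index are due to Gurushankar (2026a). Gurushankar (2026b) derives a different index from the dual of a linear program and proves it optimal in a mean-field limit. The positive results of both papers concern replicated pools with many arrivals per step.

**Online matching and reusable resources.** Dickerson et al. (2021) and Sumita et al. (2022) obtain ratios of essentially $1/2$ from linear programs, and the latter ask for a constant ratio without one. Rusmevichientong, Sumida, and Topaloglu (2020) obtain half of the online optimum from a value function approximation. These results allow correlated rewards, but their policies may leave requests unserved. Under stationary arrivals, independent scores and a common review-time distribution, we raise $1/2$ to $1-1/e$ and also treat mandatory assignment. Recent improvements on $1/2$ for adversarial arrivals (Bei, Tang, and Wu 2026; Cheng 2026) concern rewards that do not depend on the request. Goyal (2021) studies matching without rejection for resources that are not reusable.

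**Restless and blocking bandits.** The classical guarantees for the index of Whittle (1988) are asymptotic and assume a global attractor (Weber and Weiss 1990; Verloop 2016). Guha, Munagala, and Shi (2010) prove constant factors for modified indices, and give a problem on which the unmodified index is arbitrarily bad. Basu et al. (2019) prove that Greedy earns $1-1/e$ in blocking bandits, where each arm has a fixed mean reward and its own deterministic delay. This is the closest precedent for our constant, since the index reduces to Greedy when scores are constant. For rewards that depend on an observed context, Basu et al. (2021) give a policy based on a linear program, with a ratio that tends to $1/2$ for long delays.

## 3 Model

We use the model of Gurushankar (2026a). There are $R$ reviewers, all initially free. In each step a paper arrives with probability $\lambda\in(0,1]$. It brings a score vector $S\in[0,1]^R$, drawn afresh from a known distribution. An instance is *independent* if $S_1,\dots,S_R$ are mutually independent. Their distributions may differ.

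A paper assigned to a set $A$ of free reviewers earns $\sum_{r\in A}S_r$. A reviewer assigned in step $t$ takes no other paper in that step and is busy in steps $t+1,\dots,t+D$. The duration $D\in\{1,\dots,D_{\max}\}$ is drawn independently for each review and is unknown at the time of assignment. With $K\le R$ review slots per paper, set
$$d:=\lambda\,\mathbb E[D],\qquad \rho:=Kd/R,\qquad n:=R/K .$$
We call $\rho$ the *load*.

**Definition 1 (Policies and benchmarks).** A *mandatory* policy gives every paper exactly $K$ reviewers. Papers wait in a first-in-first-out queue only while fewer than $K$ reviewers are free. A *selective* policy gives each paper at most $K$ reviewers on arrival and has no queue. Neither kind sees future papers. The value of a policy is its reward per paper,
$$\mathrm{Val}(\pi):=\liminf_{T\to\infty}\frac1{\lambda T}\,\mathbb E[\text{reward of the papers arriving in steps }1,\dots,T].$$
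We write $\mathrm{OPT}$ and $\mathrm{OPT}^+$ for the suprema of Val over mandatory and selective policies.

An instance has *deterministic timing* if $\lambda=1$, $D\equiv d$ and $R\ge K(d+1)$. Under a mandatory policy no paper then waits, and exactly $(1-\rho)R$ reviewers are free at the start of each step after the first $d$.

## 4 The Whittle Index

The index of reviewer $r$ at score $s$ is (Gurushankar 2026a, Theorem 2)
$$W_r(s):=s-d\,\mathbb E[(S_r-s)^+].$$
Write $I_r:=W_r(S_r)$ for the index on the current paper.

**Definition 2 (Whittle policies).** The mandatory policy *Whittle* assigns the $K$ free reviewers with the largest $I_r$. The selective policy *Whittle*$^+$ does the same among the free reviewers with $I_r>0$, and takes all of them if there are fewer than $K$. Ties are broken by any rule that does not look at later papers. *Greedy* is the mandatory policy that ranks by $S_r$.

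We compare all policies with one number, computed from the distributions of the indices. For a level $w$, let
$$q_r(w):=\Pr[I_r>w],\qquad x_r(w):=\frac{q_r(w)}{1+d\,q_r(w)},\qquad X(w):=\sum_r x_r(w).$$
Here $x_r(w)$ is the fraction of papers that $r$ would review by accepting, whenever free, exactly those with index above $w$. Define
$$U:=\int_0^1\min\{K,X(w)\}\,dw .$$
This is Whittle's Lagrangian bound for a budget of at most $K$ reviewers per paper.

**Lemma 1 (Upper bound).** $\mathrm{OPT}^+\le U$.

The proofs of this lemma and of the theorems below are in the supplementary material.

## 5 Theoretical Guarantees on Performance

### The guarantee at load ρ

Let $\gamma:=1-1/e$, and for $0<\rho<1$ let
$$c(\rho):=(1-\rho)\cdot\frac{e-1}{e-\min\{1,\ \rho/(1-\rho)\}} .$$
For $\rho\ge1/2$ this equals $1-\rho$. For $\rho\le1/2$ it is at least $4(e-1)/(e+1)^2>0.49$, and it tends to $\gamma$ as $\rho\to0$.

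**Theorem 1 (Guarantee).** *There is an absolute constant $C$ such that every independent instance with $\rho<1$ satisfies*
$$\mathrm{Val}(\mathrm{Whittle})\ \ge\ \Big(c(\rho)-C\sqrt{\ln(2n)/n}\Big)\max\{U,\mathrm{OPT}\}.$$
*Under deterministic timing the bound holds with $C=0$.*

The error term accounts for fluctuations in the number of free reviewers. The proof uses no convergence property of the free set itself, which may cycle forever. This is why no attractor assumption appears.

**Theorem 2 (No mandatory policy does better).** *For all positive integers $K,d$ and $R\ge K(d+1)$, and every $\xi>0$, there is an independent instance with these parameters and deterministic timing on which $\mathrm{OPT}^+>0$ and*
$$\mathrm{OPT}\le(1-\rho+\xi)\,\mathrm{OPT}^+ .$$

Consider deterministic timing and any $R,K,d$ with $\rho\ge1/2$. By Lemma 1 and Theorems 1 and 2, the infimum of $\mathrm{Val}(\mathrm{Whittle})/\mathrm{OPT}^+$ over independent scores is exactly $1-\rho$. The optimal mandatory policy has the same infimum.

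The factor $1-\rho$ disappears if slots may be left empty.

**Theorem 3 (Selective assignment).** *Every independent instance satisfies*
$$\mathrm{Val}(\mathrm{Whittle}^+)\ge(1-1/e)\,U\ge(1-1/e)\,\mathrm{OPT}^+ .$$
*There are independent instances with $\rho\to0$ on which no mandatory or selective policy earns more than $(1-1/e+o(1))\,U$.*

Relative to $U$, the constant $c(\rho)$ is therefore also best possible as $\rho\to0$.

### Competitive ratio

Theorem 2 does not show that the index makes mistakes, since its loss is shared by every mandatory policy. We now compare the index with OPT alone.

**Definition 3 (Competitive ratio at load ρ).** $\mathrm{CR}_\rho(\pi)$ is the infimum of $\liminf \mathrm{Val}(\pi)/\mathrm{OPT}$ over all sequences of independent instances with $\mathrm{OPT}>0$, $R/K\to\infty$ and load tending to $\rho$.

**Theorem 4 (Whittle).** *For every $\rho\in(0,1)$,*
$$c(\rho)\ \le\ \mathrm{CR}_\rho(\mathrm{Whittle})\ \le\ e\,\frac{1-\rho}{\rho}.$$
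*In particular, $(1-1/e)(1-\rho)\le \mathrm{CR}_\rho(\mathrm{Whittle})\le(e+1)(1-\rho)$.*

The instance behind the upper bound has specialists, whose value comes from rare excellent matches, and generalists with a slightly higher mean score. A reviewer with score zero has index $-d\,\mathbb E[S_r]$. When only these two types are free, the index therefore sends a paper that suits nobody to a specialist. This keeps almost every specialist busy with worthless work, although a mandatory policy could keep them almost always free.

Letting $\rho\to1$ shows that the zero ratio of Gurushankar (2026a, Theorem 5) persists without any correlation. At each fixed load, however, the ratio does separate the index from Greedy.

**Proposition 1 (Greedy).** $\mathrm{CR}_\rho(\mathrm{Greedy})=0$ *for every $\rho\in(0,1)$.*

The proposition is a direct adaptation of Gurushankar (2026a, Theorem 6).

## 6 Conclusion

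Under independent scores and in a large pool, the worst case of the Whittle index is proportional to the fraction of reviewers who are free. From half load upward, no mandatory policy has a better guarantee against the selective optimum.

Two constants remain undetermined. As $\rho\to1$, we place $\mathrm{CR}_\rho(\mathrm{Whittle})/(1-\rho)$ only between $1$ and $e$. For $0<\rho<1/2$, we do not claim that $c(\rho)$ is sharp. Our proofs also use full independence and the exact index. They do not cover scores that merely have small pairwise correlations, or indices estimated from a window of past papers.

---

# Supplementary Material

## A Proofs for the upper bound

Throughout, $y^-:=\max\{-y,0\}$. Regard $W_r$ as a function on $\mathbb R$. It is continuous, with right derivative $1+d\Pr[S_r>s]\ge1$. Its inverse $\tau_r$ is therefore increasing and 1-Lipschitz, with right derivative $1/(1+d\,q_r(w))$. Put $g_r(w):=\mathbb E[(S_r-\tau_r(w))^+]$. Then
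$$\tau_r(w)=w+d\,g_r(w),\qquad g_r(w)=\int_w^\infty x_r(v)\,dv. \tag{1}$$
The first identity restates $W_r(\tau_r(w))=w$. It shows that $g_r$ has right derivative $-x_r$, and the second follows because $g_r(w)=0$ for $w\ge1$. We also use
$$q_r(1-d\,x_r)=x_r. \tag{2}$$

**Proof of Lemma 1.** This is the standard Lagrangian argument (Whittle 1988). Let $\ell:=\inf\{w\ge0:X(w)\le K\}$, and abbreviate $g_r=g_r(\ell)$ and $\tau_r=\tau_r(\ell)$. Since $X$ is nonincreasing, (1) gives $U=K\ell+\sum_r g_r$. By (1), a paper assigned to at most $K$ reviewers $A$ from a free set $F$ earns at most
$$K\ell+d\sum_{r\in A}g_r+\sum_{r\in F}(S_r-\tau_r)^+ . \tag{3}$$
Sum over the papers arriving by step $T$ and take expectations. The second term contributes $\lambda g_r$ for each step that $r$ spends busy with these papers. The third contributes $\lambda g_r$ for each step up to $T$ at whose start $r$ is free. There are at most $T+D_{\max}$ such steps in all. The total is thus at most $\lambda(T+D_{\max})U$. ∎

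Mandatory policies may queue, so we set aside the atypical steps. Fix numbers $K\le m_-\le m_+$. A step is *regular* if, at its start, no paper is waiting and the number of free reviewers lies in $[m_-,m_+]$. Let $\varepsilon_T$ be the expected fraction of irregular steps among the first $T$, and let $\varepsilon:=\limsup_T\varepsilon_T$.

We may attach $K$ hidden durations to each paper in advance. The queue length and the number of free reviewers are then the same under every mandatory policy, and so is $\varepsilon$.

A paper arriving at a regular step is assigned at once, so the proof of Lemma 1 bounds the reward of these papers. For any other paper, extend both sums in (3) to all reviewers. Regularity is determined before the scores are drawn, so this bound has expectation at most $(d+1)U$. Hence
$$\mathrm{OPT}\le(1+\varepsilon(d+1))\,U. \tag{4}$$

Under deterministic timing we take $m_\pm=(1-\rho)R$, and then $\varepsilon=0$. Otherwise we use the next lemma.

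**Lemma 2 (Irregular steps are rare).** *Let $u:=3\sqrt{n\ln n}$ and $m_\pm:=(1-\rho)R\pm K(u+2)$. If $m_-\ge K$, then $\varepsilon\le2n^{-7/4}$.*

*Proof.* The hypothesis says $d+u+3\le n$. Let $Z$ be a sum of independent $[0,1]$ variables with $\mathbb EZ\le n$. For $|\theta|\le1$ we have $\mathbb E e^{\theta(Z-\mathbb EZ)}\le e^{\theta^2n}$. Taking $\theta=\pm u/(2n)$ gives
$$\mathbb E[(Z-\mathbb EZ-u)^+]\le\frac{2n}{u}\,n^{-9/4}\le n^{-7/4},\qquad \Pr[Z<\mathbb EZ-u]\le n^{-9/4}. \tag{5}$$

Let $O_t$ count the reviewers who are busy in step $t$ or are assigned in it. Let $O_t^\infty$ be the same count in a system with unlimited reviewers, where every paper starts on arrival with the same durations. Then $O_t^\infty/K$ is a sum of independent $[0,1]$ variables, one per step, with mean at most $d+1$. Put $b:=K(d+1+u)$, so that $b+K=R-m_-\le R-K$.

Suppose the queue is empty at the end of step $t$. Then every review has started, and none started earlier than in the unlimited system, so $O_t\ge O_t^\infty$. If the queue is not empty, then $O_t>R-K\ge b+K$. In both cases
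$$O_t-\min\{O_t^\infty,b\}\ \ge\ K\,\mathbf 1\{O_t>b+K\}.$$
Delaying a review cannot lengthen its overlap with steps $1,\dots,T$, so $\sum_{t\le T}O_t\le\sum_{t\le T}O_t^\infty$. Therefore
$$\sum_{t\le T}\Pr[O_t>b+K]\ \le\ \frac1K\sum_{t\le T}\mathbb E[(O_t^\infty-b)^+]\ \le\ Tn^{-7/4}.$$

If $O_t\le b+K$, step $t+1$ starts with an empty queue and at least $m_-$ free reviewers. It also has at least as many busy reviewers as the unlimited system. For $t\ge D_{\max}$ the latter number is $KZ$, with $Z$ as in (5) and $\mathbb EZ=d$. More than $m_+$ reviewers can then be free only if $Z<d-u$, which has probability at most $n^{-9/4}$. ∎

## B Proofs of the guarantees

Run Whittle on an independent instance and fix $T$. Choose a step uniformly from $1,\dots,T$, and condition on a paper arriving in it. Expectations in this section refer to this paper.

Let $F_0$ be the free set at the start of that step. Let $F$ be the free set when the paper is assigned, and let $A\subseteq F$ be its reviewers. The step is regular with probability $1-\varepsilon_T$, and in that case $F=F_0$. The paper's scores are independent of $F_0$, $F$ and the regularity of the step, taken jointly.

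Let $V:=\mathbb E\sum_{r\in A}S_r$, so that $\mathrm{Val}(\mathrm{Whittle})=\liminf_T V$. Call the paper *contested* if more than $K$ reviewers in $F$ have positive index. Write $V=V_0+V_1$, where $V_1$ is the part earned on contested papers.

For a level $w\ge0$, the *hits* are $H:=\{r\in F:I_r>w\}$. Given $F$, each $r\in F$ is a hit independently with probability $q_r(w)$. The policy ensures $|A\cap H|=\min\{K,|H|\}$. Define
$$Y(w):=\mathbb E\Big[\,|A\cap H|+d\sum_{r\in A\setminus H}x_r(w)\Big].$$
Lemma 3 bounds the integral of $Y$ from above by the reward. Lemmas 4 and 5 bound $Y$ from below at each level.

### The cost of negative indices

**Lemma 3.** *With $a_+:=Kd/m_-$,*
$$\int_0^1Y(w)\,dw\ \le\ V+a_+V_0+\varepsilon_T\,d\,U .$$

*Proof.* By (1), each $r\in A$ contributes $I_r^++d\,g_r(I_r^+)=\tau_r(I_r^+)$ to the integral. Since $S_r=\tau_r(I_r)\ge0$, the excess of this over $S_r$ is at most $I_r^-$. It is also at most $\tau_r(0)=d\,g_r(0)$.

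On irregular steps we use the second bound. Since $x_r\le1$, we have $\sum_{r\in A}g_r(0)=\int_0^1\sum_{r\in A}x_r(w)\,dw\le U$, which gives the term $\varepsilon_T\,d\,U$. It remains to show that, given any $F$ with $|F|\ge m_-$, the expectation of $\sum_{r\in A}I_r^-$ is at most $a_+$ times the expected uncontested reward.

For $r\in F$, let $L_r$ be the $K$-th largest index in $F\setminus\{r\}$, with $L_r=-\infty$ if $|F|=K$. Put $M_r:=\max\{L_r,W_r(0)\}$. Then $M_r$ is independent of $S_r$, and $\tau_r(M_r)\ge0$.

If $M_r<0$, the paper is uncontested, and $r$ is assigned whenever $I_r>M_r$. Given such a value of $M_r$, reviewer $r$ therefore earns in expectation at least
$$\mathbb E\big[S_r\mathbf 1\{S_r>\tau_r(M_r)\}\mid M_r\big]\ \ge\ g_r(M_r)=\frac{\tau_r(M_r)-M_r}{d}\ \ge\ \frac{M_r^-}{d}.$$
So the expected uncontested reward is at least $\frac1d\,\mathbb E\sum_{r\in F}M_r^-$.

For $r\in A$ we have $M_r\le I_r$. For $r\in F\setminus A$ we have $M_r\le\min_{j\in A}I_j$, so $M_r^-\ge\frac1K\sum_{j\in A}I_j^-$. Hence
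$$\sum_{r\in F}M_r^-\ \ge\ \frac{|F|}{K}\sum_{j\in A}I_j^-\ \ge\ \frac{m_-}{K}\sum_{j\in A}I_j^- ,$$
as required. ∎

### Two lower bounds at each level

Fix $w\in[0,1]$ and drop it from the notation. The first bound uses a product potential. Its constant is the familiar correlation gap (Agrawal et al. 2010). Charging marginal values in order of assignment is a device from the analysis of greedy submodular allocation (Lehmann, Lehmann, and Nisan 2006).

**Lemma 4.** $Y\ge(1-\varepsilon_T)\,\gamma\min\{K,X\}$.

*Proof.* For a set $G$ of reviewers let $\Phi(G):=\prod_{r\in G}(1-x_r/K)$. Removing reviewers from $G$ can only increase $\Phi$.

*One paper.* We claim that
$$\mathbb E\Big[1-\frac{|A\cap H|}{K}+d\,\Phi\big(F\setminus(A\cap H)\big)\ \Big|\ F\Big]\ \le\ (d+1)\,\Phi(F). \tag{6}$$
The left side is largest when $A\cap H$ consists of the hits with the largest $x_r$, so order $F$ by decreasing $x_r$. For $G\subseteq F$ and $0\le k\le K$, let $B$ be the first $k$ hits in $G$, or all of them if there are fewer. Put
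$$f(G,k):=\mathbb E\big[(k-|B|)/K+d\,\Phi(G\setminus B)\big].$$
We show by induction on $|G|$ that $f(G,k)\le(d+k/K)\,\Phi(G)$. The case $(F,K)$ gives (6).

Equality holds if $k=0$ or $G=\emptyset$. Otherwise let $r$ be the first reviewer in $G$, and let $G':=G\setminus\{r\}$. If $r$ is a hit, the conditional expectation is $f(G',k-1)$. If it is not, then
$$\Phi(G\setminus B)=(1-x_r/K)\,\Phi(G'\setminus B)\le\Phi(G'\setminus B)-(x_r/K)\,\Phi(G'),$$
so the conditional expectation is at most $f(G',k)-(d\,x_r/K)\,\Phi(G')$. By the induction hypothesis and (2),
$$f(G,k)\le\Phi(G')\Big(d+\frac{k-q_r-(1-q_r)\,d\,x_r}{K}\Big)=\Phi(G')\Big(d+\frac kK-\frac{(d+1)x_r}{K}\Big).$$
Since $k\le K$, this is at most $\Phi(G')(d+k/K)(1-x_r/K)$, which completes the induction.

Removing one further reviewer $r$ raises $\Phi$ by at most $x_r/K$. Applying this to the members of $A\setminus H$, we obtain from (6)
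$$Y/K\ \ge\ 1-\mathbb E\,\Phi(F)+d\,\mathbb E[\Phi(F\setminus A)-\Phi(F)]. \tag{7}$$

*Averaging over time.* List all reviews in order of assignment, ordering those of one paper by reviewer label. If assigning $r$ leaves the free set $G$, give that review the charge
$$\Phi(G)-\Phi(G\cup\{r\})=(x_r/K)\,\Phi(G).$$
The charges of one paper sum to $\Phi(F\setminus A)-\Phi(F)$.

Let $r_1,\dots,r_j$ be the reviewers who are busy in some step, listed in the order of their current assignments. Just after $r_i$ was assigned, none of $r_1,\dots,r_i$ was free. Its charge is therefore at least $(x_{r_i}/K)\,\Phi([R]\setminus\{r_1,\dots,r_i\})$. These lower bounds telescope to $\Phi([R]\setminus\{r_1,\dots,r_j\})-\Phi([R])$.

Sum over steps $1,\dots,T$. Only papers that arrive by step $T$ contribute. Each charge is counted at most $D$ times, where $D$ is the duration of its review and is independent of the charge. Taking expectations and dividing by $T$ gives
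$$d\,\mathbb E[\Phi(F\setminus A)-\Phi(F)]\ \ge\ \mathbb E\,\Phi(F_0)-\Phi([R]). \tag{8}$$

*Conclusion.* We have $F=F_0$ on regular steps, and $\Phi([R])\le\Phi\le1$ always. So (7) and (8) give $Y/K\ge(1-\varepsilon_T)(1-\Phi([R]))$. Finally,
$$1-\Phi([R])\ge1-e^{-X/K}\ge\gamma\min\{1,X/K\}.\qquad∎$$

The second bound charges the loss to contested papers only. It improves as the free set shrinks.

**Lemma 5.** *Let $a:=\min\{1,Kd/m_+\}$ and $\beta(a):=a+(1-a)/\gamma$. Then*
$$Y\ \ge\ (1-\varepsilon_T)\min\{K,X\}-\beta(a)\,K\Pr[|H|>K].$$

*Proof.* We may assume $X>0$. Let $z_r:=x_r\min\{1,K/X\}$ and $z(G):=\sum_{r\in G}z_r$, so that $z([R])=\min\{K,X\}$. Let $p_r:=z_r/q_r$, with $p_r:=0$ if $q_r=0$. By (2), $p_r\le1-d\,z_r$. Hence
$$Y\ge d\,\mathbb E\,z(A)+\mathbb E\sum_{r\in A\cap H}p_r .$$
Counting busy steps as for (8) gives $d\,\mathbb E\,z(A)\ge\mathbb E\,z([R]\setminus F_0)$. Also $\mathbb E[\sum_{r\in H}p_r\mid F]=z(F)$. Keeping only regular steps, we obtain
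$$Y\ge(1-\varepsilon_T)\,z([R])-\mathbb E\Big[\mathbf 1\{\text{regular}\}\sum_{r\in H\setminus A}p_r\Big].$$

Fix $F$ with $|F|\le m_+$. Reveal which reviewers are hits in order of increasing $p_r$, and stop at the $K$-th hit. Let $G$ be the unrevealed set, which is empty if there are fewer than $K$ hits. Then $\sum_{r\in H\setminus A}p_r\le\sum_{r\in H\cap G}p_r$, and the right side has conditional expectation $z(G)$.

Suppose $z(G)>0$, and put $Q:=\frac1K\sum_{r\in G}q_r$. The conditional probability that $|H|>K$ is at least $1-e^{-KQ}\ge1-e^{-Q}$. We have $z(G)\le K$, and by concavity of $q\mapsto q/(1+dq)$,
$$z(G)\le\frac{KQ}{1+dKQ/|G|}\le\frac{KQ}{1+aQ}.$$
It therefore suffices to prove, for $Q>0$ and $a\in[0,1]$, that
$$\min\Big\{1,\frac{Q}{1+aQ}\Big\}\le\beta(a)\,(1-e^{-Q}). \tag{9}$$

Let $a_0:=(1-1/Q)^+$. On $[a_0,1]$ we show $(1+aQ)\,\beta(a)\,(1-e^{-Q})\ge Q$. Since $\beta$ is affine and decreasing, the left side is concave in $a$, so it is enough to check the endpoints.

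- At $a=1$ the claim is $e^Q\ge1+Q$.
- At $a=a_0$ with $Q\le1$ it is $1-e^{-Q}\ge\gamma Q$.
- At $a=a_0$ with $Q>1$ it is $\beta(a_0)(1-e^{-Q})\ge1$, which rearranges to $e^Q-1\ge(e-1)Q$.

All three hold by convexity of the exponential. If $a<a_0$, then $Q>1$ and $\beta(a)\ge\beta(a_0)$, so the third case gives (9). ∎

### Proofs of Theorems 1 and 3

**Proof of Theorem 1.** The integral $\int_0^1\mathbf 1\{|H(w)|>K\}\,dw$ is zero on an uncontested paper. On a contested paper it equals the $(K+1)$-st largest index in $F$, and every assigned score is at least that large. Hence $K\int_0^1\Pr[|H(w)|>K]\,dw\le V_1$.

Integrate Lemmas 4 and 5 over $w$ and apply Lemma 3. With $\zeta:=\varepsilon_T(1+2d)$, and using $1/\gamma<2$, we get
$$\gamma(1-\zeta)U\le V+a_+V_0,\qquad (1-\zeta)U\le V+a_+V_0+\beta(a)V_1 .$$
Let $\kappa:=(1+a_+)/(1+a)\ge1$ and $U':=(1-\zeta)U/\kappa$. Since $V_0\le V$, we have $V+a_+V_0\le\kappa(V+aV_0)$. Therefore
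$$\gamma U'\le(1+a)V-aV_1,\qquad U'\le(1+a)V+\frac{1-a}{\gamma}\,V_1 .$$
Multiply the first inequality by $1-a$ and the second by $a\gamma$, and add. The terms in $V_1$ cancel, leaving $\gamma U'\le(1+a)(1-a/e)V$. Letting $T\to\infty$ gives
$$\mathrm{Val}(\mathrm{Whittle})\ \ge\ \big(1-\varepsilon(1+2d)\big)\cdot\frac1{1+a_+}\cdot\frac{e-1}{e-a}\cdot U. \tag{10}$$

Under deterministic timing, $\varepsilon=0$, $a_+=\rho/(1-\rho)$ and $a=\min\{1,a_+\}$. The right side of (10) is then $c(\rho)U$, and $\mathrm{OPT}\le U$ by (4).

In general, take $m_\pm$ from Lemma 2. Thus $m_\pm=(1-\rho\pm\eta)R$, where $\eta:=(u+2)/n=O(\sqrt{\ln(2n)/n})$. If $m_-<K$, then $c(\rho)\le1-\rho<\eta+1/n$, and the theorem is trivial for large enough $C$. Otherwise Lemma 2 and $d<n$ give $\varepsilon(1+2d)=O(n^{-3/4})$. Moreover,
$$\frac1{1+a_+}=\frac{1-\rho-\eta}{1-\eta}\ge1-\rho-\eta,\qquad a\ge\min\Big\{1,\frac{\rho}{1-\rho}\Big\}-2\eta .$$
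For $\rho\le1/2$ the last bound follows from $\rho\eta/(1-\rho)^2\le2\eta$. For larger $\rho$ it follows because $a$ is nondecreasing in $\rho$. Substituting into (10) and using (4) proves the theorem. ∎

**Proof of Theorem 3.** Under Whittle$^+$ we always have $F=F_0$, and $|A\cap H|=\min\{K,|H|\}$ at every level $w\ge0$. The proof of Lemma 4 therefore gives $Y(w)\ge\gamma\min\{K,X(w)\}$ with no error term. Every assigned index is positive, so $\int_0^1Y(w)\,dw=\mathbb E\sum_{r\in A}\tau_r(I_r)=V$. Hence $V\ge\gamma U$ for every $T$, and Lemma 1 completes the first claim.

For the second claim, take $K=1$, $\lambda=1$ and $D\equiv1$. Let each reviewer score $1$ with probability $1/(R-1)$ and $0$ otherwise. Then $x_r(w)=1/R$ on $[0,1)$, so $U=1$. No policy earns more than $\mathbb E\max_rS_r$, which tends to $\gamma$ as $R\to\infty$. The load is $1/R$. ∎

## C Proofs for the worst-case instances

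All instances in this section are independent and have deterministic timing.

**Proof of Theorem 2.** Let each reviewer score $1$ with probability $\delta$ and $0$ otherwise. After step $d$, a mandatory policy has $(1-\rho)R$ free reviewers, so $\mathrm{OPT}\le(1-\rho)R\delta$.

Consider the selective policy that assigns $r$ when $r$ is free and is the only reviewer with score $1$. Reviewer $r$ is certainly free if it scored $0$ on the previous $d$ papers. Hence $\mathrm{OPT}^+\ge R\delta(1-\delta)^{R-1+d}$. Now take $\delta$ small. ∎

**Proof of Theorem 4.** The lower bound follows from Theorem 1. The last sentence of the theorem follows from $c(\rho)\ge\gamma(1-\rho)$ and $\min\{1,e(1-\rho)/\rho\}\le(e+1)(1-\rho)$. For the upper bound we may assume $e<\rho/(1-\rho)$. Fix $\xi>0$ with $e+\xi<\rho/(1-\rho)$.

*The instance.* For a large integer $m$, set
$$K=1,\qquad d=\lceil\rho m/(1-\rho)\rceil,\qquad R=d+m,\qquad h=\lceil(e+\xi)m\rceil,\qquad \sigma=(m+1)/d .$$
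Then $h\le d$ and $\sigma<1$, and $m$ reviewers are free at the start of each step after the first $d$. Let $0<\delta<1/(dm)$. There are three types of reviewer.

| Type | Number | Score (otherwise $0$) |
|---|---|---|
| Blank | $d+1-h$ | always $0$ |
| Specialist | $m-1$ | $1/\delta$ with probability $\delta$ |
| Generalist | $h$ | $m$ with probability $1/m$; $\ \sigma/\delta$ with probability $\delta$ |

Multiplying all scores by $\delta$ puts them in $[0,1]$ and changes neither the policy nor any ratio. Call the scores $1/\delta$ and $\sigma/\delta$ *rare*. A rare score equals its own index. The other indices, in decreasing order, are:

1. a blank, with index $0$;
2. a generalist with score $m$, with index $-1+dm\delta$;
3. a specialist with score $0$, with index $-d$;
4. a generalist with score $0$, with index $-d-m-1$.

*The optimum.* Assign a free specialist with a rare score if there is one, and otherwise any free non-specialist. The latter exists because there are only $m-1$ specialists. As in the proof of Theorem 2, this gives $\mathrm{OPT}\ge(m-1)(1-\delta)^{d+m-2}$, which tends to $m-1$ as $\delta\to0$.

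*Removing the rare scores.* Under Whittle, the types of the last $d$ assigned reviewers form a finite Markov chain, since different types never tie. Let $J$ be the number of free specialists, and call a step *open* if no blank is free. The score $m$ can be earned only at an open step. So the expected reward in any state is at most
$$\psi:=J+m\sigma+m\big(1-(1-1/m)^m\big)\,\mathbf 1\{\text{open}\}.$$
Hence $\mathrm{Val}(\mathrm{Whittle})$ is at most the mean of $\psi$ under some stationary law of the chain.

As $\delta\to0$, the transition matrix converges to that of a *limit chain*, which has no rare scores and uses the order 1–4 above. Every limit point of stationary laws is stationary for the limit chain. It therefore suffices to bound the long-run average of $\mathbb E\psi$ in the limit chain, from an arbitrary starting state.

*Open steps.* In the limit chain an open step must occur, since otherwise $d+1$ consecutive steps would use $d+1$ distinct blanks. One reviewer returns per step. So after the first open step, each blank is reassigned in the step in which it returns.

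The open steps then form a deterministic periodic pattern, with $h$ of them in every $d+1$ steps. A reviewer assigned at an open step returns $h$ open steps later. Between open steps, $J$ is at most its value at the preceding open step.

*Few specialists are free.* At an open step, $h-1$ non-blank reviewers are busy. List them in order of return as a binary word, with $1$ for a specialist. The word has $m-1-J$ ones. Given $J=j$, a specialist is assigned with probability
$$\alpha_0=0,\qquad \alpha_j=(1-1/m)^{m-j}\in[1/e,1)\quad(1\le j\le m-1).$$
The next word is obtained by deleting the first letter and appending the type just assigned. The all-zero word is reachable from every word and has a self-loop. The law of the word therefore converges to a unique stationary law.

As in the discrete-time version of Burke's theorem (Hsu and Burke 1976), this law ignores the order of the letters. Define $\omega_0=1$ and $\omega_j\alpha_j=\omega_{j-1}(1-\alpha_{j-1})$, and give each word with $J=j$ the weight $\omega_j$. To check stationarity, sum over the deleted letter.

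- A word with $J=j$ that ends in $0$ receives $\omega_j(1-\alpha_j)+\omega_{j-1}(1-\alpha_{j-1})=\omega_j$. The second term is absent when $j=0$.
- A word with $J=j$ that ends in $1$ receives $\omega_{j+1}\alpha_{j+1}+\omega_j\alpha_j=\omega_j$.

So $\Pr[J=j]$ is proportional to $\omega_j\binom{h-1}{m-1-j}$. For $2\le j\le m-1$,
$$\frac{\Pr[J=j]}{\Pr[J=j-1]}=\frac{1-\alpha_{j-1}}{\alpha_j}\cdot\frac{m-j}{h-m+j}\ \le\ \frac{(e-1)m}{h-m}\ \le\ \frac{e-1}{e-1+\xi}<1 .$$
Thus $\mathbb EJ\le C_\xi$, for a constant that does not depend on $m$.

*The ratio.* Combining these bounds,
$$\limsup_{\delta\to0}\frac{\mathrm{Val}(\mathrm{Whittle})}{\mathrm{OPT}}\ \le\ \frac1{m-1}\Big(C_\xi+\frac{m(m+1)}d+m\big(1-(1-1/m)^m\big)\frac h{d+1}\Big).$$
As $m\to\infty$, we have $R/K\to\infty$ and the load tends to $\rho$. The right side tends to
$$\frac{1-\rho}{\rho}\big(1+\gamma(e+\xi)\big)=\frac{1-\rho}{\rho}\,(e+\gamma\xi).$$
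Choose $\delta$ small enough for each $m$, and then let $\xi\to0$. ∎

**Proof of Proposition 1.** Take $K=1$ and $R=\lceil d/\rho\rceil$, which is at least $d+2$ for large $d$. One reviewer scores $1$ with probability $1/d$ and scores $1/d$ otherwise. All other reviewers score $0$.

Greedy assigns that reviewer whenever it is free, and so earns at most $2/d^2$ per paper. Another reviewer is always free, so a mandatory policy can save this one for the papers with score $1$. That policy earns $1$ per cycle of mean length $2d$. The ratio is at most $4/d$, which tends to $0$. ∎
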